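# Lower Bounds for Theory Revision with Queries: Read-Twice Formulas and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the deletions-only model, read-once formulas can be revised with $O(e\log n)$ membership and equivalence queries, where $e$ is the revision distance and $n$ is the number of variables. We show that this fails as soon as variables may occur twice. For monotone read-twice formulas of depth 3, a single deletion costs $\Theta(n)$ queries in the worst case if hypotheses must be proper, that is, revisions of the initial formula. It costs $2^{\Omega(\sqrt{\log n})}$ queries even if hypotheses may be arbitrary AND/OR/NOT formulas of size $n2^{\sqrt{\log n}/9}$. For monotone read-thrice formulas and proper hypotheses, exhaustive search is optimal up to a factor $2^{O(e)}$ for all $e$ up to a constant fraction of $n$. We also revise monotone read-$k$ DNF properly with $O(e(k+\log n))$ queries. Hence, for fixed $k$ and $d$, monotone read-$k$ formulas of depth $d$ have a proper deletions-only revision algorithm if and only if $k=1$ or $d\le2$.

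## 1 INTRODUCTION

An engineer has a device and its wiring diagram. One wire is stuck. She could test the wires one at a time, but she hopes that the diagram will lead her to the fault much sooner.

If the device is a formula in which each variable occurs once, she is right. Goldsmith, Sloan, Szörényi and Turán [8, Theorem 10] showed that $e$ such faults can be corrected with $O(e\log n)$ queries, which is nearly optimal. One might expect the cost to grow gradually as variables are allowed to repeat.

In this paper we show that it does not. With two occurrences per variable, a single fault can force linearly many queries on an algorithm whose hypotheses are revisions of the diagram. Even arbitrary formulas of slightly superlinear size, used as hypotheses, do not bring the cost down to polylogarithmic.

We first describe the model and the earlier work, and then state the results.

### 1.1 MODEL OF THEORY REVISION

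We use the *deletions-only* model of Sloan and Turán [17] throughout. A *deletion* fixes one occurrence of a variable to 0 or 1. A *revision* of a formula $\varphi$ is the result of any number of deletions. The algorithm is given $\varphi$ and must identify a target concept computed by a revision of $\varphi$. The *revision distance* $e$ is the least number of deletions that produces the target.

A class of formulas has a *revision algorithm* if this can be done with a number of queries polynomial in $e$ and $\log n$. As in the read-once case, no polynomial dependence on the number of gates is allowed. An algorithm is *proper* if all its hypotheses are revisions of $\varphi$, at any distance.

Our lower bounds place no limit on running time. Up to a factor of 2, they also hold for randomized algorithms that succeed with probability $1/2$.

### 1.2 RELATED WORK

Sloan and Turán [17] revised read-once formulas with $O(e\log^2n)$ queries. The improvement to $O(e\log n)$ in [8] is complemented by a lower bound of $\Omega(e\log(n/e))$; see [9]. Revision algorithms are also known for classes of monotone and unate DNF [8, 10] and of Horn formulas [7, 9].

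The closest earlier negative result is a monotone DNF for which a single error costs $\Omega(n)$ proper queries [17, 10]. Its variables occur up to $\Theta(n)$ times, so it says nothing about formulas with few repetitions.

For learning from scratch, three occurrences are known to cause trouble. Read-thrice formulas are hard to learn under cryptographic assumptions [3], and read-thrice DNF cannot be learned properly with polynomially many queries [12]. These results do not address read-twice formulas, or targets within a few deletions of a known formula.

We borrow several ideas. The adversary argument is the usual one behind approximate fingerprints and certificates [2, 11]. Making membership queries uninformative by a consistency check goes back at least to [3]. Monotone read-twice formulas were used to encode NP-complete problems in [6, 13], and our encoding is in the same spirit. Local constraints on the edges of an expander come from coding theory [18, 16].

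We also need to make a formula constant by fixing few variables. Results of this kind were proved by Moore and Shannon [15] for monotone networks and by Chaudhuri and Radhakrishnan [5] for circuits of bounded depth. We prove a version that allows negations, unbounded depth and an arbitrary domain.

### 1.3 DISCUSSION OF OUR RESULTS

Each row below gives a worst-case query bound for monotone initial formulas and sufficiently large $n$. Here $d\ge3$ is fixed and $c>0$ is an absolute constant.

| Initial formula | Distance | Hypotheses | Queries |
|---|---|---|---|
| read-twice, depth 3 | $1$ | proper | $\Theta(n)$ |
| read-twice, depth 3 | $1$ | depth $d$, size $n^{1+1/(5d)}$ | at least $n^{1/(5d)}$ |
| read-twice, depth 3 | $1$ | any depth, size $n2^{\sqrt{\log n}/9}$ | at least $2^{\sqrt{\log n}/9}$ |
| read-thrice, depth 5 | $e\le cn$ | proper | $(\Theta(n/e))^e$ |
| read-thrice, depth 5 | $e\le2^{\sqrt{\log n}/15}$ | any depth, size $n2^{\sqrt{\log n}/15}$ | $2^{\Omega(\sqrt{e\log n})}$ |

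The third row shows that the difficulty does not come from a narrow choice of hypotheses. It rules out a revision algorithm even if hypotheses may use negations, have any shape, and read each variable polylogarithmically many times.

Some limit on hypotheses is necessary. With formulas of sufficiently large polynomial size and unlimited time, one can propose the majority of a sample of the remaining candidates, as in Bshouty et al. [4]. Then $O(e\log n)$ queries suffice for every initial formula in the table.

Depth 3 cannot be lowered either, since we give a proper algorithm for monotone read-$k$ DNF that uses $O(e(k+\log n))$ queries. Together with [8], this determines exactly which classes of monotone formulas of bounded read and depth have proper revision algorithms. The authors of [8] conjectured that a single factor of $\log n$ suffices whenever revision is possible at all. For these classes the conjecture holds.

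We do not know whether the bound in the third row can be made polynomial, or whether read-twice formulas ever require superpolynomially many proper queries.

## 2 NOTATION

We write MQ and EQ for membership and equivalence queries [1]. An algorithm succeeds when an equivalence query is answered "correct." Letting it output its last hypothesis without asking changes our bounds by at most one query. Logarithms are to base 2, and $e\ge1$.

A *formula* is a tree of AND and OR gates of arbitrary fan-in with literals at the leaves. Its *size* $|F|$ is the number of leaves. Its *depth* is the largest number of gates on a path from the root. The constants TRUE and FALSE are also formulas. A formula is *monotone* if it has no negated variables, and *read-$k$* if each variable occurs at most $k$ times. The *length* of a CNF is its number of variables plus its number of literal occurrences.

All our lower bounds use the following standard argument.

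**Lemma 1** *Let $C$ be a random target and $f$ a Boolean function such that $\Pr[C(y)\ne f(y)]\le\delta$ for every instance $y$. Suppose that no permitted hypothesis computes $f$. Then counterexamples can be chosen so that an algorithm making at most $q$ queries succeeds with probability at most $q\delta$. In particular, $1/\delta$ queries are needed in the worst case.*

**Proof.** For each permitted hypothesis $h$, fix an instance $y_h$ with $h(y_h)\ne f(y_h)$. The oracle answers $\mathrm{EQ}(h)$ with $y_h$ whenever $y_h$ is a counterexample for $C$.

Fix the algorithm's random choices, and consider the run in which every answer is given according to $f$. This run involves at most $q$ instances, does not depend on $C$, and does not succeed. The actual run is identical unless $C$ and $f$ differ on one of these instances. $\square$

## 3 REVISING READ-TWICE FORMULAS

In this section we construct a read-twice formula in which a deletion selects one coordinate of a solution of a given CNF. We then choose a CNF whose solutions have nearly all the selectable coordinates equal. A query then says almost nothing about which coordinate was selected.

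### 3.1 DESCRIPTION OF THE CONSTRUCTION

Let $\Psi$ be a CNF of length $\ell$ in variables $x_i$. Introduce variables $p_{i,0},p_{i,1}$ for each $x_i$, and variables $w_o,w'_o$ for each literal occurrence $o$ of $\Psi$. Let $Z$ be a nonempty set of further variables, large enough to make the total $2\ell+|Z|$ equal to $n$.

Let $A_{i,b}$ be the conjunction of $p_{i,b}$ with all $w'_o$ such that $o$ is an occurrence of the literal falsified by $x_i=b$. Define

$$U=\bigwedge_i(A_{i,0}\vee A_{i,1})\ \wedge\bigwedge_{\text{clauses }K\text{ of }\Psi}\ \bigvee_{o\in K}w_o,$$

$$D=\bigvee_i p_{i,0}\,p_{i,1}\ \vee\ \bigvee_o w_o\,w'_o\ \vee\ \bigvee_{z\in Z}z.$$

Both formulas are monotone and read-once. Hence $\varphi=U\wedge D$ is monotone and read-twice, and it has depth 3 after merging the top AND gates.

Call an instance $y$ *clean* if $U(y)=1$ and $D(y)=0$. Let $x(y)$ be the assignment that gives each $x_i$ the value of $p_{i,1}$ in $y$.

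**Lemma 2** *If $y$ is clean, then $x(y)$ satisfies $\Psi$. Conversely, every solution $x$ of $\Psi$ equals $x(\hat x)$ for a clean instance $\hat x$, each coordinate of which is a fixed literal of $x$ or the constant 0.*

**Proof.** Let $y$ be clean. For each $i$, some $A_{i,b}$ is true. Then $p_{i,b}=1$ and $p_{i,1-b}=0$, so $b=x_i$. Each clause has an occurrence $o$ with $w_o=1$, and hence $w'_o=0$. If $x_i$ is the variable of $o$, then $w'_o$ does not occur in the true term $A_{i,x_i}$. So the literal at $o$ is true.

For the converse, put $p_{i,1}=x_i$ and $p_{i,0}=\bar x_i$. Give $w_o$ the value of the literal at $o$, give $w'_o$ the opposite value, and set all of $Z$ to 0. $\square$

Let $\varphi_i$ be obtained by fixing the occurrence of $p_{i,0}$ in $D$ to 1. It is equivalent to $U\wedge(D\vee p_{i,1})$, so

$$\varphi_i(y)=\begin{cases}x(y)_i&\text{if $y$ is clean,}\\ U(y)&\text{otherwise.}\end{cases}\tag{1}$$

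Given a Boolean function $g$ on the solutions of $\Psi$, define

$$f_g(y)=\begin{cases}g(x(y))&\text{if $y$ is clean,}\\ U(y)&\text{otherwise.}\end{cases}\tag{2}$$

This will be the function $f$ of Lemma 1.

### 3.2 QUERY COMPLEXITY

The next lemma is used here with $e=1$, and in Section 5 with general $e$.

**Lemma 3** *For all $e,r\ge1$ there are a CNF $\Psi_{e,r}$ of length $O(er)$, whose variables include an $e\times r$ array $(x_{j,i})$, and a function $g$ on its solutions with the following properties.*

1. *Some solution has $g=1$. In every such solution, all entries of the array are 1.*
2. *In a solution with $g=0$, each row contains at most one 1. Every array with at most one 1 in each row occurs in such a solution.*
3. *Every literal is true in some solution with $g=0$.*

**Proof.** Add variables $u_1,u_2$, and $c_{j,i}$ for $1\le j\le e$ and $0\le i\le r$. Let $g=u_1\wedge u_2$. For every entry of the array, impose

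$$c_{j,i-1}\to c_{j,i},\qquad g\to x_{j,i},\qquad(\bar g\wedge x_{j,i})\to(\bar c_{j,i-1}\wedge c_{j,i}).$$

Each constraint has a CNF of constant length. Property 1 is immediate. Property 2 holds because $c_{j,0},\dots,c_{j,r}$ changes from 0 to 1 at most once, and may do so anywhere.

The positive array literals satisfy Property 3 by Property 2. For all other literals, take the zero array, set all the $c_{j,i}$ to 0 or all to 1, and let $(u_1,u_2)$ be $(0,1)$ or $(1,0)$. $\square$

**Theorem 4** *For every sufficiently large $n$ there is a monotone read-twice formula of depth 3 on $n$ variables for which every proper algorithm needs $\Omega(n)$ queries, even if the revision distance is promised to be at most 1. Under this promise, $O(n)$ proper queries suffice for every read-twice formula.*

**Proof.** For the upper bound, try the at most $4n+1$ candidates in turn.

For the lower bound, construct $\varphi$ from $\Psi_{1,r}$ with $r=\Omega(n)$. Let the target be $\varphi_i$, where $i$ indexes a uniformly random entry of the array. By (1), (2) and Lemma 3, it differs from $f_g$ on any given instance with probability at most $1/r$. By Lemma 1, it remains to show that no revision computes $f_g$.

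Suppose that $U'\wedge D'$ computes $f_g$, where $U'$ and $D'$ are revisions of $U$ and $D$. Let $x$ be a solution. Turning on a variable of $Z$ in $\hat x$ gives an instance on which $f_g=1$. Since $U'$ contains no variable of $Z$, we have $U'(\hat x)=1$. Thus $D'(\hat x)=g(x)$ for every solution $x$.

Take a solution $x$ with $g(x)=1$, and a term of $D'$ that is true at $\hat x$. The terms of $D$ are false on clean instances, so this term has been shortened. It is therefore empty or a single variable, and as a function of $x$ it is TRUE or a literal. By Property 3, it is also true for some solution with $g=0$. This is a contradiction. $\square$

## 4 REVISING WITH ARBITRARY SMALL HYPOTHESES

The function $f_g$ in the last proof has a small formula, although it is not a revision of $\varphi$. We now choose $\Psi$ and $g$ so that $f_g$ has no small formula of any shape.

### 4.1 MAKING A FORMULA CONSTANT

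Let $X$ be a nonempty set of assignments. A *$k$-section* of $X$ consists of all members of $X$ that agree with some fixed $x\in X$ on some fixed set of at most $k$ variables. A $k'$-section of a $k$-section is a $(k+k')$-section.

Let $\kappa(F)$ be the least $k$ such that, for every nonempty $X$, the formula $F$ is constant on some $k$-section of $X$. Clearly $\kappa(F)\le|F|$. Since $X$ is arbitrary, several formulas can be made constant one after another, and the costs add.

**Lemma 5** *If $F$ has size $s\ge1$ and depth at most $d$, where $d\ge1$, then $\kappa(F)\le s^{1-1/d}$.*

**Proof.** We use induction on $d$. By duality we may assume $F=\bigvee_jF_j$. Put $M=s^{1-1/d}$. If some $F_j$ of size at most $M$ is true at a point of $X$, fix its variables as at that point.

Otherwise all these $F_j$ are false throughout $X$, which finishes the case $d=1$. If $d>1$, make the remaining $F_j$ constant in turn. The cost is at most

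$$\sum_{|F_j|>M}|F_j|^{1-1/(d-1)}\le sM^{-1/(d-1)}=M.\qquad\square$$

For unbounded depth, we repeatedly improve a linear bound on $\kappa$. The idea is to divide the formula into two parts so that it is almost enough to make the pieces of either part constant.

**Lemma 6** *Let $0<\alpha\le1$ and $\beta\ge1$. If $\kappa(F)\le\alpha|F|+\beta$ for all formulas $F$, then for all formulas $F$,*
$$\kappa(F)\le\tfrac34\alpha|F|+2592\,\beta/\alpha^3.$$

**Proof.** Put $\sigma=36\beta/\alpha$ and $\tau=24\sigma/\alpha$, so that the new additive term is $3\tau/\alpha$. We may assume that $F$ has fan-in 2 and size $s>\tau$.

*Pieces.* Call a node *large* if its subformula has size greater than $\tau$. The large nodes form a subtree that contains the root and has at most $s/\tau$ leaves. Partition it into at most $s/\tau$ downward paths. A *twig* is a subformula rooted at a non-large child of a large node. The twigs partition the leaves of $F$.

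We group the twigs into *pieces*. A twig of size at least $\sigma$ is a piece by itself. For each path, list from top to bottom the remaining twigs that hang from its OR gates. Cut this list into consecutive groups, closing a group as soon as its total size reaches $\sigma$. Each group, including a possible unfinished last one, is a piece, and its formula is the OR of its twigs. Do the same for the AND gates of the path, using AND.

Every piece has size at most $\max(\tau,2\sigma)=\tau$. At most two pieces per path have size less than $\sigma$. Hence there are at most $s/\sigma+2s/\tau\le3s/\sigma$ pieces.

*Witnesses.* Start at the root, follow both children at each large OR gate and one child at each large AND gate, and stop at twigs. The resulting set of twigs is a *0-witness*. A *1-witness* is defined dually. Then $F(x)=b$ if and only if all twigs of some $b$-witness have value $b$ at $x$. A 0-witness and a 1-witness share exactly one twig, because at each large node reached by both, exactly one child is followed by both.

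Say that a witness *uses* a piece if it contains all twigs of the piece. Call its other twigs *loose*.

A 0-witness visits an initial segment of each path. It therefore contains an initial part of that path's OR list, and at most one twig hanging from the path's AND gates. So each piece it uses is a single twig or an OR of twigs. Its loose twigs on a path are a proper initial part of one OR group and at most one twig of size less than $\sigma$. The dual statements hold for 1-witnesses. Thus, for every $b$-witness:

(a) a used piece has value $b$ if and only if all its twigs have value $b$;

(b) the loose twigs have total size at most $2\sigma s/\tau=\alpha s/12$.

*Two classes of pieces.* Put $M=\sqrt{\tau s}$. As long as some 1-witness uses unmarked pieces of total size greater than $M$, mark those pieces. There are at most $s/M$ rounds. A 0-witness uses at most one piece from each round, so the marked pieces it uses have total size at most $\tau s/M=M$. Let $\mathcal P_1$ be the marked pieces and $\mathcal P_0$ the unmarked ones. For both values of $b$:

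(c) the pieces outside $\mathcal P_b$ used by any $b$-witness have total size at most $M$.

*Choosing the section.* Choose $b$ so that $\mathcal P_b$ has total size at most $s/2$. Given $X$, make the pieces of $\mathcal P_b$ constant in turn. This gives a section $X'$ at a cost of at most

$$\alpha s/2+3\beta s/\sigma=\alpha s/2+\alpha s/12.$$

If $F$ never takes the value $b$ on $X'$, we are done. Otherwise choose $x\in X'$ with $F(x)=b$, and a $b$-witness whose twigs all have value $b$ at $x$. Fix, as in $x$, the variables of its loose twigs and of the pieces it uses outside $\mathcal P_b$. By (b) and (c), this costs at most $\alpha s/12+M$.

The used pieces in $\mathcal P_b$ are already constant on $X'$, with value $b$. By (a), every twig of the witness has value $b$ throughout the new section, and hence so does $F$. Since $M\le\alpha s/12+3\tau/\alpha$, the total cost is at most $\frac34\alpha s+3\tau/\alpha$. $\square$

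**Lemma 7** *Every formula $F$ of size at most $s$ has $\kappa(F)=O\big(s\,2^{-\sqrt{\log s}/2}\big)$.*

**Proof.** Start with $\alpha=\beta=1$ and apply Lemma 6 $j$ times. This gives

$$\kappa(F)\le(3/4)^js+2592^j(4/3)^{3j(j-1)/2}.$$

Take $j=\lfloor\frac54\sqrt{\log s}\rfloor$. Since $0.415<\log(4/3)<0.416$, the first term is $O(s2^{-\sqrt{\log s}/2})$ and the second is $O(s^{0.98})$. $\square$

### 4.2 DESCRIPTION OF THE CONSTRUCTION

Marcus, Spielman and Srivastava [14] showed, by repeated 2-lifts of $K_{B,B}$, that for every $B\ge3$ and $j\ge0$ there is a $B$-regular graph on $N=2B\cdot2^j$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{B-1}$.

Take such a graph with $B=Q^2$, where $Q\ge100$ is an integer. It has $Q^2N/2$ edges. Let $E(S)$ be the set of edges inside a vertex set $S$. Splitting the indicator vector of $S$ into a constant vector and an orthogonal one gives

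$$2|E(S)|\le\left(Q^2|S|/N+2Q\right)|S|.\tag{3}$$

Put a variable on each edge. Require each vertex to have a *color* $b\in\{0,1\}$, meaning that all but at most $4Q$ of its edges have value $b$. This condition is a symmetric function of $Q^2$ variables, so it has a circuit of size $O(Q^2)$. With an auxiliary variable for each gate, it can be expressed by a CNF of length $O(Q^2)$.

Let $\Psi$ be the conjunction of these CNFs, with separate auxiliary variables for each vertex. Its length is $O(Q^2N)$. Let $X$ be its set of solutions.

**Lemma 8** *In every $x\in X$, all but at most a fraction $40/Q$ of the edges have the same value.*

**Proof.** Call an edge *exceptional* if its value differs from the color of one of its endpoints. There are at most $4QN$ exceptional edges.

Let $S$ be a color class with $|S|\le N/2$. By (3), at least $(Q^2/2-2Q)|S|\ge Q^2|S|/4$ edges leave $S$. All of them are exceptional, so $Q^2|S|\le16QN$. An edge whose value is the color of $S$ either touches $S$ or is exceptional. There are therefore at most $20QN$ such edges. $\square$

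Let $g(x)$ be this majority value. A random edge almost always reveals $g(x)$, but no small set of variables ever determines it.

**Lemma 9** *The function $g$ takes both values on every $(N/Q)$-section of $X$.*

**Proof.** Let the section fix at most $N/Q$ variables as in $x\in X$. Let $S_0$ contain one endpoint of each fixed edge and the vertex of each fixed auxiliary variable. Starting with $S=S_0$, repeatedly add a vertex that has more than $4Q$ neighbors in $S$.

If $S_0$ is empty, nothing is added. Otherwise, suppose that $|S_0|$ vertices have been added. Then $|S|=2|S_0|\le2N/Q$ and $2|E(S)|>4Q|S|$, contradicting (3). So the process stops with $|S|\le2N/Q$.

Now let $b\in\{0,1\}$. Keep the values of the edges touching $S$ and of the auxiliary variables of vertices in $S$. Give every other edge the value $b$. Each vertex outside $S$ has color $b$, and we set its auxiliary variables accordingly.

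The result lies in the section. At most $2QN$ edges touch $S$, which is less than half of all edges, so $g=b$ there. $\square$

### 4.3 QUERY COMPLEXITY

**Theorem 10** *Consider either of the following settings.*

1. *$q=\lceil2^{\sqrt{\log n}/9}\rceil$, and hypotheses are arbitrary formulas of size at most $nq$.*
2. *$d\ge3$ is fixed, $q=\lceil n^{1/(5d)}\rceil$, and hypotheses are arbitrary formulas of depth at most $d$ and size at most $nq$.*

*For every sufficiently large $n$ there is a monotone read-twice formula of depth 3 on $n$ variables for which every algorithm needs at least $q$ queries, even if the revision distance is promised to be at most 1.*

**Proof.** Put $Q=40q$, and apply the construction of Section 3.1 to the CNF of Section 4.2. Since $Q^4=o(n)$ and consecutive admissible values of $N$ differ by a factor of 2, we can take $N=\Omega(n/Q^2)$. Thus $N/Q=\Omega(n/q^3)$.

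Let the target be $\varphi_i$ for a uniformly random edge $i$. By (1), (2) and Lemma 8, it differs from $f_g$ on any given instance with probability at most $1/q$.

Suppose that a permitted hypothesis $h$ computes $f_g$. By Lemma 2, $F(x)=h(\hat x)$ is a formula of no greater size or depth that agrees with $g$ on $X$. Lemma 9 gives $\kappa(F)>N/Q=\Omega(n/q^3)$.

In the first setting, however, Lemma 7 gives
$$\kappa(F)=O\big(nq\,2^{-\sqrt{\log n}/2}\big)=O(n/q^{3.5}).$$
In the second, Lemma 5 gives
$$\kappa(F)\le nq\cdot n^{-1/d}=O(n/q^4).$$
Either is a contradiction for large $n$, so Lemma 1 applies. $\square$

## 5 REVISING READ-THRICE FORMULAS

A third occurrence lets several deletions select coordinates independently, and lets the formula combine the selected values.

### 5.1 DESCRIPTION OF THE CONSTRUCTION

Construct $U$ and $D$ from a CNF $\Psi$ as before. Let $I_1,\dots,I_e$ be disjoint sets of indices of variables of $\Psi$. Choose a different $z_i\in Z$ for each index in these sets, and put

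$$S_j=\bigvee_{i\in I_j}z_i\,p_{i,1}.$$

For a monotone read-once DNF $T$ on $e$ inputs, let

$$\varphi^T=U\wedge\big(D\vee T(S_1,\dots,S_e)\big).$$

This formula is monotone and read-thrice. After merging adjacent gates of the same type, it has depth at most 5.

To choose the target, pick $i_j\in I_j$ uniformly and independently for each $j$, and fix the occurrence of $z_{i_j}$ in $S_j$ to 1. This takes $e$ deletions. All variables of $Z$ are 0 in a clean instance $y$, so the target has value

$$T\big(x(y)_{i_1},\dots,x(y)_{i_e}\big)\tag{4}$$

there. On every other instance its value is $U(y)$.

### 5.2 QUERY COMPLEXITY

**Theorem 11** *There is a constant $c>0$ such that, whenever $1\le e\le cn$, some monotone read-thrice formula of depth at most 5 on $n$ variables requires $(cn/e)^e$ proper queries for targets at distance at most $e$. For every read-thrice formula, $(17n/e)^e$ proper queries suffice for such targets.*

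**Proof.** There are at most $\sum_{j\le e}\binom{3n}{j}2^j\le(17n/e)^e$ candidates, which gives the upper bound.

For the lower bound, use $\Psi_{e,r}$ and $g$ from Lemma 3, with $r=\Omega(n/e)$. Let $I_j$ be row $j$ of the array, and let $T$ be the conjunction of its inputs. If $g=1$, then (4) equals 1. If $g=0$, then (4) equals 1 with probability at most $r^{-e}$. By Lemma 1, it suffices to show that no revision computes $f_g$.

Suppose that a revision $U'\wedge(D'\vee\bigwedge_jS'_j)$ does. As in Theorem 4, $U'(\hat x)=1$ for every solution $x$. Take a solution $x$ with $g(x)=1$. Again as in Theorem 4, a term of $D'$ that is true at $\hat x$ would also be true for a solution with $g=0$. So $D'(\hat x)=0$, and every $S'_j$ is true at $\hat x$.

Since $Z$ is zero in $\hat x$, each $S'_j$ has a term $z_{i_j}p_{i_j,1}$ that has been reduced to $p_{i_j,1}$ or to TRUE. By Property 2, some solution with $g=0$ has a 1 in each of the positions $i_1,\dots,i_e$. The revision accepts the corresponding clean instance, a contradiction. $\square$

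**Theorem 12** *Let $n$ be sufficiently large, $q=\lceil2^{\sqrt{\log n}/15}\rceil$ and $1\le e\le q$. Some monotone read-thrice formula of depth at most 5 on $n$ variables requires $q^{\lfloor\sqrt e\rfloor}$ queries for targets at distance at most $e$, even if hypotheses are arbitrary formulas of size at most $nq$.*

**Proof.** Put $a=\lfloor\sqrt e\rfloor$ and $Q=40aq$. Take the CNF of Section 4.2. Add $a^2$ copies of each edge variable, with clauses making each copy equal to the original. Lemma 9 still holds, since fixing a copy amounts to fixing the original.

Apply Section 5.1 with $a^2$ in place of $e$. Let $I_j$ consist of the $j$th copies, and let $T$ be the OR of $a$ disjoint terms of $a$ variables each. The construction needs $O(a^2Q^2N)$ variables, and $a^2Q^4=o(n)$. So we can choose $N$ with
$$N/Q=\Omega\big(n/(a^2Q^3)\big)=\Omega(n/q^{5.5}).$$

By Lemma 7, formulas of size at most $nq$ have $\kappa=O(n/q^{6.5})$. As in Theorem 10, no permitted hypothesis computes $f_g$.

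By Lemma 8, the inputs in (4) differ from $g$ independently, each with probability at most $\varepsilon=1/(aq)$. If $g=0$, an error requires some term to be all ones, which has probability at most $a\varepsilon^a$. If $g=1$, an error requires a zero in every term, which has probability at most $(a\varepsilon)^a$. Both bounds are at most $q^{-a}$, and Lemma 1 applies. $\square$

## 6 REVISING MONOTONE READ-$k$ DNF

In this section we show that depth 3 is necessary for our lower bounds.

### 6.1 DESCRIPTION OF ALGORITHM

We identify terms with their sets of variables, and instances with their sets of true variables. Let $\varphi=t_1\vee\dots\vee t_m$ be monotone and read-$k$. The target can be written as $\bigvee_{j\in J}T_j$, where $T_j\subseteq t_j$ and

$$(m-|J|)+\sum_{j\in J}|t_j\setminus T_j|\le e.\tag{5}$$

Like the monotone DNF algorithm of [8], Algorithm 1 keeps a list of positive instances and shrinks them by intersection. One binary search leaves at most $k$ initial terms that could be responsible for a counterexample. A bipartite matching turns the list into a proper hypothesis.

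**Algorithm 1** ReviseReadK($\varphi$).

1. If $\mathrm{MQ}(\emptyset)=1$, ask $\mathrm{EQ}(\mathrm{TRUE})$ and stop. Otherwise set $L=\{1,\dots,m\}$ and $Y=\emptyset$.
2. Match the members of $Y$ to distinct terms of $\varphi$ that contain them. Form $h$ by replacing each matched term with its member of $Y$, and deleting each unmatched term whose index is not in $L$.
3. Ask $\mathrm{EQ}(h)$. Stop if it is correct, and otherwise let $x$ be the counterexample.
4. If $h(x)=1$, remove from $L$ every $j$ with $t_j\subseteq x$, and go to Step 2.
5. Order the variables of $x$. By binary search on prefixes, find $y\subseteq x$ and $v\in y$ with $\mathrm{MQ}(y)=1$ and $\mathrm{MQ}(y\setminus\{v\})=0$.
6. For each $t_j$ containing $v$ in turn, replace $y$ by $y\cap t_j$ if $\mathrm{MQ}(y\cap t_j)=1$.
7. If some $y'\in Y$ contains $v$ and has $\mathrm{MQ}(y\cap y')=1$, replace one such $y'$ by $y\cap y'$. Otherwise add $y$ to $Y$. Go to Step 2.

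### 6.2 CORRECTNESS AND QUERY COMPLEXITY

**Lemma 13** *Whenever Step 2 is reached, the following hold.*

1. *$J\subseteq L$.*
2. *Every member of $Y$ contains some $T_j$, and no $T_j$ is contained in two members.*
3. *If $T_j\subseteq y\in Y$, then $y\subsetneq t_j$.*

*In particular, the matching exists.*

**Proof.** The statements hold initially. Assume that they hold at the start of an iteration. Statements 2 and 3 give a matching, and $h$ is equivalent to the disjunction of the members of $Y$ and the terms $t_j$ with $j\in L$.

A negative counterexample contains no $t_j$ with $j\in J$, so Step 4 preserves Statement 1.

A positive counterexample $x$ contains no member of $Y$ and no $t_j$ with $j\in J$. After Step 6, $y$ is positive. Suppose that $T_j\subseteq y$. Then $v\in T_j$ by Step 5, so $t_j$ was tested in Step 6 and the answer was 1. Hence $y\subseteq t_j$. The inclusion is strict because $y\subseteq x$.

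If $y$ and some $y'\in Y$ contain the same $T_j$, then $v\in y'$ and $y\cap y'$ is positive. So $y$ is added only when this preserves Statement 2. Replacing a member of $Y$ by a positive subset preserves Statements 2 and 3. $\square$

**Theorem 14** *Monotone read-$k$ DNF formulas can be revised properly, in polynomial time, with $O(e(k+\log n))$ queries.*

**Proof.** A negative counterexample contains no member of $Y$, so it removes from $L$ at least one index outside $J$. There are at most $m-|J|$ such counterexamples.

A positive counterexample either creates a member of $Y$ or strictly shrinks one. At any point, choose a term $T_j$ inside each member of $Y$. By Lemma 13, the chosen indices are distinct. All versions of a member so far contain its $T_j$ and are proper subsets of $t_j$, so that member accounts for at most $|t_j\setminus T_j|$ counterexamples. By (5), there are at most $e$ counterexamples in all.

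Step 5 uses at most $\lceil\log n\rceil$ queries, and Step 6 uses at most $k$. Step 7 also uses at most $k$, because the members of $Y$ containing $v$ are matched to distinct terms containing $v$. $\square$

**Corollary 15** *Fix $k,d\ge1$. Monotone read-$k$ formulas of depth at most $d$ have a proper deletions-only revision algorithm if and only if $k=1$ or $d\le2$. In those cases $O(e\log n)$ queries suffice. The classification is unchanged if all formulas of size at most $n2^{\sqrt{\log n}/9}$ are also permitted as hypotheses.*

**Proof.** For $k=1$, use [8, Theorem 10]. For $d\le2$, use Theorem 14 and its dual for CNF. The remaining cases are excluded by Theorem 10, whose permitted hypotheses in the first setting include all revisions of its initial formula. $\square$

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

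[3] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[4] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52:421–433, 1996.

[5] S. Chaudhuri and J. Radhakrishnan. Deterministic restrictions in circuit complexity. In *Proc. 28th Annu. ACM Sympos. Theory Comput.*, 1996.

[6] K. Elbassioni, K. Makino, and I. Rauf. On the readability of monotone Boolean formulae. *J. Comb. Optim.*, 22:293–304, 2011.

[7] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *J. Machine Learning Research*, 6:1919–1938, 2005.

[8] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Improved algorithms for theory revision with queries. In *Proc. 13th Annu. Conf. on Comput. Learning Theory*, 2000.

[9] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

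[10] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47:257–295, 2002.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43:840–862, 1996.

[12] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *J. Comput. Syst. Sci.*, 70:435–470, 2005.

[13] A. Kozachinskiy. Recognizing read-once functions from depth-three formulas. In *Proc. 13th Int. Computer Science Sympos. in Russia*, 2018.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182:307–325, 2015.

[15] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Institute*, 262:191–208, 281–297, 1956.

[16] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42:1710–1722, 1996.

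[17] R. H. Sloan and G. Turán. On theory revision with queries. In *Proc. 12th Annu. Conf. on Comput. Learning Theory*, pages 41–52, 1999.

[18] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory*, 27:533–547, 1981.
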